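# A short proof of the residual bounds for rational Galerkin projection of linear systems with tensor product structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckermann, Kressner and Tobler bounded the residual of Galerkin projection onto tensor products of rational Krylov subspaces. Their theorem concerns a Kronecker sum whose field of values excludes the origin, a right-hand side that is a Kronecker product of vectors, and subspaces that each have a shift at infinity. We prove it under the same assumptions by applying the minimum principle to a $2\times2$ compression of the resolvent. One inequality yields both the general and the Hermitian bound, with smaller constants. The Hermitian bound no longer requires shifts that are closed under conjugation.

**Key words.** Kronecker sum, Sylvester equation, Galerkin projection, rational Krylov subspaces, field of values.

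**AMS subject classifications.** 15A24, 15A60, 65F10.

## 1 Introduction

We study a priori bounds for projection methods applied to the linear system

$$
\mathcal Ax=c,\qquad \mathcal A=\sum_{\mu=1}^d I\otimes\cdots\otimes I\otimes A_\mu\otimes I\otimes\cdots\otimes I,\qquad c=c_d\otimes\cdots\otimes c_1. \tag{1}
$$

Here $d\ge2$, $A_\mu\in\mathbb C^{n_\mu\times n_\mu}$ occupies the $\mu$th position from the right, and $0\neq c_\mu\in\mathbb C^{n_\mu}$. For $d=2$ this is the Sylvester equation $A_1X+XA_2^T=c_1c_2^T$. Larger values of $d$ occur when separable partial differential equations are discretized. The Galerkin method seeks an approximate solution in a tensor product of $d$ small subspaces.

Kressner and Tobler [13] analysed this method for standard and extended Krylov subspaces. Beckermann [3] treated arbitrary rational Krylov subspaces for $d=2$. Beckermann, Kressner and Tobler [4] carried his analysis over to all $d$, and Casulli [6] built on their residual decomposition to treat block subspaces. The main result of [4], its Theorem 3.2, assumes that $0$ lies outside the field of values of $\mathcal A$ and that each subspace has a shift at infinity. It bounds the residual in terms of Green's functions, with a better estimate for Hermitian positive definite coefficients.

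The proof in [4] represents partial residuals by contour integrals and converts these, through exactness properties of rational Krylov subspaces, into a minimization problem over rational functions. It then imports two results from [3]. The first, [3, Theorem 3.4], supplies a rational function that is small at $A_\mu$ and at its compression but large away from the field of values. The second is a separate argument for the Hermitian case.

The proof given here avoids all of these steps, including the minimization formula [4, Theorem 3.1], which we do not reprove. The residual of a shifted system is a quotient of two entries of a $2\times2$ compression of the resolvent. After a scalar normalization, this matrix has a positive semidefinite Hermitian part, and one off-diagonal entry vanishes at the shifts. Moving these zeros to the opposite entry preserves positivity, and the determinant of the Hermitian part gives both bounds. From complex analysis we need only the Riemann mapping theorem, the Schwarz lemma and the minimum principle. Crouzeix's constant occurs in the statement of the general bound, and its defining inequality is used once, in the last step.

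Several ingredients are known. The orthogonal splitting of the residual is from [3, 4], and the collinearity of shifted Galerkin residuals is standard; see, e.g., [15]. Lemma 3.1 expresses the positivity of the double-layer potential of Delyon and Delyon [10], which also underlies the Faber estimates of [2, 5]. We prove it by the classical argument for starlike functions [11, Chapter 2]. The diagonal similarity in Lemma 3.2 is in the spirit of the Combes–Thomas method [7] and of the rescaling of off-diagonal entries in $\mu$-synthesis [1]. To our knowledge, this use of it to bound Galerkin residuals is new.

Section 2 reduces the residual to $d$ scalar rational functions. Section 3 estimates these functions and proves the theorem. Section 4 treats special cases.

## 2 Reduction of the residual to scalar functions

All norms are Euclidean or spectral. We write $\operatorname{Re}M=(M+M^*)/2$, and $W(M)=\{x^*Mx:\|x\|=1\}$ for the field of values, a compact convex set containing the spectrum. We assume throughout that $0\notin W(\mathcal A)$ and put

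$$
g_0=\frac{\|\mathcal A\|}{\operatorname{dist}(0,W(\mathcal A))},\qquad Z_\mu=-\sum_{\nu\ne\mu}W(A_\nu).
$$

Let $V_\mu$ have orthonormal columns whose span contains $c_\mu$, and set

$$
\widetilde A_\mu=V_\mu^*A_\mu V_\mu,\qquad \widetilde c_\mu=V_\mu^*c_\mu,\qquad E_\mu=A_\mu V_\mu-V_\mu\widetilde A_\mu,\qquad \mathcal V=V_d\otimes\cdots\otimes V_1.
$$

Note that $V_\mu^*E_\mu=0$. The matrix $\widetilde{\mathcal A}=\mathcal V^*\mathcal A\mathcal V$ is the Kronecker sum of the $\widetilde A_\mu$. It is invertible because $W(\widetilde{\mathcal A})\subset W(\mathcal A)$. The Galerkin residual is

$$
r=c-\mathcal A\mathcal Vy,\qquad\text{where }\ \widetilde{\mathcal A}y=\mathcal V^*c.
$$

Let $B_\mu$ be the Kronecker sum of the $\widetilde A_\nu$ with $\nu\ne\mu$, and let $p_\mu$ be the Kronecker product of the corresponding $\widetilde c_\nu$. Thus $\|p_\mu\|\,\|c_\mu\|=\|c\|$.

**Lemma 2.1.** *We have $W(-B_\mu)\subset Z_\mu$. Every $z\in Z_\mu$ lies outside $W(A_\mu)$ and satisfies*

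$$
\kappa_\mu(z):=\frac{\|zI-A_\mu\|}{\operatorname{dist}(z,W(A_\mu))}\le g_0 .
$$

*Proof.* Each summand of $B_\mu$ is permutation similar to a direct sum of copies of some $\widetilde A_\nu$. By convexity, its field of values is $W(\widetilde A_\nu)\subset W(A_\nu)$. This gives the inclusion.

Now write $z=-\sum_{\nu\ne\mu}x_\nu^*A_\nu x_\nu$ with unit vectors $x_\nu$. The matrix $X=x_d\otimes\cdots\otimes x_{\mu+1}\otimes I\otimes x_{\mu-1}\otimes\cdots\otimes x_1$ has orthonormal columns, and $X^*\mathcal AX=A_\mu-zI$. Hence $\|A_\mu-zI\|\le\|\mathcal A\|$ and $W(A_\mu)-z\subset W(\mathcal A)$. $\square$

**Proposition 2.2.** *Suppose that, for each $\mu$, the range of $E_\mu$ lies in the span of a unit vector $w_\mu$. Define $f_\mu(z)=w_\mu^*E_\mu(zI-\widetilde A_\mu)^{-1}\widetilde c_\mu$. Then $f_\mu$ has no pole in $Z_\mu$, and*

$$
\|r\|^2=\sum_{\mu=1}^d\|f_\mu(-B_\mu)p_\mu\|^2. \tag{2}
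$$

*Proof.* The eigenvalues of $\widetilde A_\mu$ lie in $W(A_\mu)$, which is disjoint from $Z_\mu$. Since $c=\mathcal V\mathcal V^*c=\mathcal V\widetilde{\mathcal A}y$, we have

$$
-r=(\mathcal A\mathcal V-\mathcal V\widetilde{\mathcal A})y=\sum_{\mu=1}^d(V_d\otimes\cdots\otimes V_{\mu+1}\otimes E_\mu\otimes V_{\mu-1}\otimes\cdots\otimes V_1)\,y .
$$

The terms are mutually orthogonal because $V_\mu^*E_\mu=0$. After reordering the factors, it suffices to consider the term $\mu=1$, whose norm is $\|(I\otimes E_1)y\|$.

Let $s_i(z)$ be the components of $s(z)=(zI-\widetilde A_1)^{-1}\widetilde c_1$. Substituting $-B_1$ for $z$ in each row of the identity $(zI-\widetilde A_1)s(z)=\widetilde c_1$ shows that

$$
y=-\sum_i s_i(-B_1)p_1\otimes e_i
$$

solves the projected system $(B_1\otimes I+I\otimes\widetilde A_1)y=p_1\otimes\widetilde c_1$. As $E_1=w_1w_1^*E_1$, we obtain $(I\otimes E_1)y=-f_1(-B_1)p_1\otimes w_1$. $\square$

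## 3 Residual bounds for rational Krylov subspaces

For each $\mu$, choose shifts $z_{\mu,1}=\infty$ and $z_{\mu,2},\dots,z_{\mu,k_\mu}\in\overline{\mathbb C}$, none of them an eigenvalue of $A_\mu$. Repetitions are allowed. Let $Q_\mu(z)$ be the product of the factors $z-z_{\mu,j}$ over the finite shifts. From now on, the columns of $V_\mu$ form an orthonormal basis of

$$
\mathcal K_\mu=\operatorname{span}\{q_\mu,A_\mu q_\mu,\dots,A_\mu^{k_\mu-1}q_\mu\},\qquad q_\mu=Q_\mu(A_\mu)^{-1}c_\mu .
$$

This space contains $c_\mu$ because $\deg Q_\mu<k_\mu$.

We drop the index $\mu$ until Theorem 3.4. The range of $E=(I-VV^*)AV$ is spanned by $(I-VV^*)A^kq$, so Proposition 2.2 applies. If $E=0$, then $f=0$. Otherwise the unit vector $w$ is orthogonal to $\mathcal K$.

Suppose that $W=W(A)$ is not a single point. Let $\varphi$ map $\Omega=\overline{\mathbb C}\setminus W$ conformally onto the unit disk $\mathbb D$, with $\varphi(\infty)=0$, and define

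$$
u(z)=\prod_{j:\,z_j\in\Omega}\left|\frac{\varphi(z)-\varphi(z_j)}{1-\overline{\varphi(z_j)}\,\varphi(z)}\right|=\exp\Big(-\sum_{j=1}^k g(z,z_j)\Big),\qquad z\in\Omega. \tag{3}
$$

Here $g$ is the Green's function of $\Omega$, taken to be zero when its pole lies in $W$. This is the function used in [4]. If $W$ is a point, then $A$ is a multiple of the identity, $E=0$, and we set $u=0$. We exclude this case in the next lemma.

Put $G(z)=(zI-A)^{-1}$ and $h=-\varphi/\varphi'$. The function $h$ is holomorphic and has no zeros in $\mathbb C\setminus W$, and $h(z)=z+O(1)$ at infinity. Hence $hG$ is holomorphic on all of $\Omega$, with value $I$ at infinity.

**Lemma 3.1.** *$\operatorname{Re}(hG)\succeq0$ on $\Omega$.*

*Proof.* Let $a\in W$ and $t\ge1$. Since $W$ is convex, $z\mapsto a+t(z-a)$ maps $\Omega$ into itself, and it fixes $\infty$. The Schwarz lemma gives $|\varphi(a+t(z-a))|\le|\varphi(z)|$. For finite $z$, the logarithmic derivative at $t=1$ yields

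$$
\operatorname{Re}\frac{z-a}{h(z)}\ge0 .
$$

As $a\in W$ is arbitrary, $M=(zI-A)/h(z)$ satisfies $\operatorname{Re}M\succeq0$. Therefore $\operatorname{Re}(M^{-1})=M^{-*}(\operatorname{Re}M)M^{-1}\succeq0$. $\square$

The next lemma is the central step.

**Lemma 3.2.** *Let $F:\mathbb D\to\mathbb C^{2\times2}$ be holomorphic with $\operatorname{Re}F\succeq0$. Suppose that $F_{21}$ vanishes at $\lambda_1,\dots,\lambda_m\in\mathbb D$, counting multiplicities, and let $b(\lambda)=\prod_j(\lambda-\lambda_j)/(1-\overline{\lambda_j}\lambda)$. Then, on $\mathbb D$,*

$$
\big|F_{21}+|b|^2\,\overline{F_{12}}\big|\le2|b|\sqrt{|F_{11}F_{22}|}. \tag{4}
$$

*Proof.* For $\max_j|\lambda_j|<\rho<1$, put $b_\rho(\lambda)=\prod_j\rho(\lambda-\lambda_j)/(\rho^2-\overline{\lambda_j}\lambda)$. The function

$$
F_\rho=\begin{pmatrix}F_{11}&b_\rho F_{12}\\ F_{21}/b_\rho&F_{22}\end{pmatrix}
$$

is holomorphic near the disk $|\lambda|\le\rho$. On the boundary circle we have $|b_\rho|=1$, so $F_\rho=D^*FD$ with $D=\operatorname{diag}(1,b_\rho)$, and $\operatorname{Re}F_\rho\succeq0$ there. The minimum principle for the harmonic functions $\operatorname{Re}(x^*F_\rho x)$, $x\in\mathbb C^2$, extends this to the whole disk $|\lambda|\le\rho$. In particular $\det\operatorname{Re}F_\rho\ge0$, that is,

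$$
\big|F_{21}/b_\rho+\overline{b_\rho F_{12}}\big|^2\le4\operatorname{Re}F_{11}\operatorname{Re}F_{22}\le 4|F_{11}F_{22}|.
$$

Multiply by $|b_\rho|^2$ and let $\rho\to1$. $\square$

We apply this to the compression of $hG$ to the two vectors $c$ and $w$.

**Proposition 3.3.** *Let $z\in\mathbb C\setminus W$ and $\kappa(z)=\|zI-A\|/\operatorname{dist}(z,W)$. Then*

$$
|f(z)|\le\kappa(z)\,u(z)\big(2+u(z)\big)\,\|c\|. \tag{5}
$$

*If $A$ is Hermitian and $z$ is real, then*

$$
|f(z)|\le\sqrt{\kappa(z)}\;\frac{2u(z)}{1+u(z)^2}\,\|c\|. \tag{6}
$$

*Proof.* We may assume $E\ne0$ and $\|c\|=1$. By Lemma 3.1,

$$
F=h\begin{pmatrix}c^*Gc&c^*Gw\\ w^*Gc&w^*Gw\end{pmatrix}
$$

is holomorphic on $\Omega$ and satisfies $\operatorname{Re}F\succeq0$.

We first show that $F_{21}$ vanishes at the shifts in $\Omega$. The matrix $G(z)(Q(z)I-Q(A))$ is a polynomial in $A$ of degree less than $k$, so it maps $q$ into $\mathcal K$. Since $w\perp\mathcal K$ and $c=Q(A)q$, it follows that

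$$
F_{21}(z)=h(z)\,Q(z)\,w^*G(z)q .
$$

This accounts for the finite shifts, with multiplicities. Moreover, $w^*A^jq=0$ for $j<k$, so the Neumann series gives $w^*G(z)q=O(z^{-k-1})$. Thus $F_{21}$ vanishes at infinity to order at least $k-\deg Q$, which is the number of infinite shifts. Lemma 3.2, applied to $F\circ\varphi^{-1}$, now gives

$$
\big|F_{21}+u^2\,\overline{F_{12}}\big|\le2u\sqrt{|F_{11}F_{22}|}\qquad\text{on }\Omega. \tag{7}
$$

Next, fix $z$ and put $\delta=\operatorname{dist}(z,W)$ and $v=G(z)w$. The inequality $|x^*(zI-A)x|\ge\delta\|x\|^2$ shows that $\|G(z)\|\le1/\delta$. Together with $w=(zI-A)v$, it gives

$$
|c^*Gc|\le\frac1\delta,\qquad |c^*Gw|\le\|v\|,\qquad |w^*Gw|\ge\delta\|v\|^2,\qquad \frac1{\delta\|v\|}\le\kappa .
$$

Consequently $F_{22}\neq0$ at $z$, and

$$
|F_{11}/F_{22}|\le\kappa^2,\qquad |F_{12}/F_{22}|\le\kappa. \tag{8}
$$

The definitions of $E$ and $f$ give $(zI-A)V(zI-\widetilde A)^{-1}\widetilde c=c-f(z)w$. Multiplying on the left by $w^*G(z)$ and using $w^*V=0$, we find

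$$
f=F_{21}/F_{22}.
$$

Dividing (7) by $|F_{22}|$ and inserting (8) yields $|f|\le2u\kappa+u^2\kappa$, which is (5).

Finally, let $A$ be Hermitian and $z$ real. Then $W$ is a real interval, so $\varphi$ can be chosen real on $\mathbb R\setminus W$, and $h(z)$ is real. Hence $F(z)$ is Hermitian, and the left side of (7) equals $(1+u^2)|F_{21}|$. The matrix $G(z)$ is definite with condition number $\kappa$, so $|F_{11}/F_{22}|\le\kappa$. Dividing (7) by $|F_{22}|$ gives (6). $\square$

As in [4], let $C_{\rm Crouzeix}$ be a constant such that

$$
\|\psi(M)\|\le C_{\rm Crouzeix}\max_{z\in W(M)}|\psi(z)| \tag{9}
$$

for every square matrix $M$ and every function $\psi$ analytic near $W(M)$. Crouzeix [8] obtained the value $11.08$, and Crouzeix and Palencia [9] lowered it to $1+\sqrt2$. The recent preprints [12, 14] obtain the value $2$. Any admissible value may be used below.

**Theorem 3.4.** *Consider (1) with $0\notin W(\mathcal A)$, and let the $V_\mu$ be orthonormal bases of the rational Krylov subspaces above, with $z_{\mu,1}=\infty$. Put $\gamma_\mu=\max_{z\in Z_\mu}u_\mu(z)$. Then $\gamma_\mu<1$ and*

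$$
\|r\|\le C_{\rm Crouzeix}\,g_0\|c\|\sqrt{\sum_{\mu=1}^d\gamma_\mu^2(2+\gamma_\mu)^2}\ \le\ 2\,C_{\rm Crouzeix}(1+g_0)\|c\|\sqrt{\sum_{\mu=1}^d\Big(\frac{\gamma_\mu}{1-\gamma_\mu}\Big)^2}. \tag{10}
$$

*If every $A_\mu$ is Hermitian positive definite, then*

$$
\|r\|\le 2\|c\|\sqrt{\frac{\lambda_{\max}(\mathcal A)}{\lambda_{\min}(\mathcal A)}}\sqrt{\sum_{\mu=1}^d\Big(\frac{\gamma_\mu}{1+\gamma_\mu^2}\Big)^2}\ \le\ 2\|c\|\sqrt{\frac{\lambda_{\max}(\mathcal A)}{\lambda_{\min}(\mathcal A)}}\sqrt{\sum_{\mu=1}^d\gamma_\mu^2}. \tag{11}
$$

*Proof.* The set $Z_\mu$ is compact and disjoint from $W(A_\mu)$, and the product (3) contains the factor belonging to $z_{\mu,1}=\infty$. Hence $\gamma_\mu<1$. By (9), Lemma 2.1 and (5),

$$
\|f_\mu(-B_\mu)p_\mu\|\le C_{\rm Crouzeix}\,\|p_\mu\|\max_{Z_\mu}|f_\mu|\le C_{\rm Crouzeix}\,g_0\,\gamma_\mu(2+\gamma_\mu)\|c\| .
$$

Inserting this into (2) proves the first inequality in (10). The second follows from $(2+t)(1-t)\le2$ for $0\le t<1$.

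In the Hermitian positive definite case, $Z_\mu$ is real and $g_0=\lambda_{\max}(\mathcal A)/\lambda_{\min}(\mathcal A)$. The matrix $B_\mu$ is Hermitian, so the spectral theorem replaces (9), with constant $1$. Using (6) in place of (5), and the fact that $t/(1+t^2)$ increases on $[0,1]$, we obtain (11). $\square$

**Remark 3.5.** The rightmost bounds in (10) and (11) are the two assertions of [4, Theorem 3.2]. The second is stated there for sets of shifts that are closed under complex conjugation. That assumption was not used above.

## 4 Special cases

The factors $\gamma_\mu$ are those of [4], so estimates of them for particular shifts can be inserted directly into Theorem 3.4. Because Proposition 3.3 is a pointwise bound, the prefactor in (11) can also be replaced by the effective condition numbers of [4].

**Corollary 4.1.** *In the setting of Theorem 3.4, let each $A_\mu$ be Hermitian with $W(A_\mu)=[\alpha_\mu,\beta_\mu]$, where $0<\alpha_\mu<\beta_\mu$. Put $\kappa_{R,\mu}=1+(\beta_\mu-\alpha_\mu)/\lambda_{\min}(\mathcal A)$. Then*

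$$
\|r\|\le2\|c\|\sqrt{\sum_{\mu=1}^d\kappa_{R,\mu}\Big(\frac{\gamma_\mu}{1+\gamma_\mu^2}\Big)^2}.
$$

*Proof.* For $z\in Z_\mu$ we have $\alpha_\mu-z\ge\sum_\nu\alpha_\nu=\lambda_{\min}(\mathcal A)$. Thus $\kappa_\mu(z)=(\beta_\mu-z)/(\alpha_\mu-z)\le\kappa_{R,\mu}$. Use this in place of $\kappa_\mu(z)\le g_0$ in the proof of (11). $\square$

**Remark 4.2.** The constant $2$ in (5) and (6) cannot be lowered. Take $k=1$ and $c=e_1\in\mathbb C^2$, so that we may choose $w=e_2$.

- For $A=2e_2e_1^T$, the field of values is the closed unit disk, and $|f(z)|=2/|z|=2u(z)$.
- For $A=e_1e_2^T+e_2e_1^T$ and real $z>1$, we have $u(z)=z-\sqrt{z^2-1}$ and $f(z)=1/z=2u(z)/(1+u(z)^2)$.

In both examples, $\kappa(z)\to1$ and $u(z)\to0$ as $z\to\infty$.

## 5 Conclusions

Both residual bounds of [4, Theorem 3.2] follow from the identity (2) and the $2\times2$ inequality (4), without constructing any approximating rational function. The Hermitian bound is better because the two terms on the left of (4) then have the same phase. The argument uses the rank-one structure of $E_\mu$ and, as it stands, does not cover block Krylov subspaces.

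## References

[1] A. A. Abouhajar, M. C. White, and N. J. Young. A Schwarz lemma for a domain related to $\mu$-synthesis. *J. Geom. Anal.*, 17:717–750, 2007.

[2] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math. Acad. Sci. Paris*, 340:855–860, 2005.

[3] B. Beckermann. An error analysis for rational Galerkin projection applied to the Sylvester equation. *SIAM J. Numer. Anal.*, 49(6):2430–2450, 2011.

[4] B. Beckermann, D. Kressner, and C. Tobler. An error analysis of Galerkin projection methods for linear systems with tensor product structure. *SIAM J. Numer. Anal.*, 51(6):3307–3326, 2013. Theorem numbers refer to the preprint of July 2, 2013.

[5] B. Beckermann and L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. *SIAM J. Numer. Anal.*, 47(5):3849–3883, 2009.

[6] A. A. Casulli. Tensorized block rational Krylov methods for tensor Sylvester equations. arXiv:2306.00705, 2023.

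[7] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

[8] M. Crouzeix. Numerical range and functional calculus in Hilbert space. *J. Funct. Anal.*, 244(2):668–690, 2007.

[9] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38(2):649–655, 2017.

[10] B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 127(1):25–41, 1999.

[11] P. L. Duren. *Univalent Functions*. Springer, New York, 1983.

[12] S. Jin. The numerical range is a 2-spectral set. Preprints.org, doi:10.20944/preprints202607.1919.v4, 2026.

[13] D. Kressner and C. Tobler. Krylov subspace methods for linear systems with tensor product structure. *SIAM J. Matrix Anal. Appl.*, 31(4):1688–1714, 2010.

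[14] E. Lorist and F. L. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

[15] I. Simunec. Error bounds for the approximation of matrix functions with rational Krylov methods. arXiv:2311.02701, 2023.
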